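# The gap of the semidefinite relaxation of an association scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a square and logarithmic factors, how far the convex hull of a symmetric association scheme on $n$ points with $d\ge2$ classes is from its standard semidefinite relaxation. Let $\kappa$ be the sum of the $d+1$ smallest numbers among the valencies and multiplicities of the scheme. The least dilation of the convex hull about its barycenter that contains the relaxation has a factor between $c\sqrt{\kappa/\log n}$ and $C\kappa\log n$. When $\kappa\le n^{1/3-\varepsilon}$, we find this factor up to a constant depending only on $\varepsilon$. We also characterize the families of schemes on which it is bounded.

## 1 Introduction

The error of a semidefinite relaxation is often measured by its *gain*, that is, its excess over the value of a random solution. For quadratic forms on $\{-1,1\}^n$, the gain of the usual relaxation is at most $O(\log n)$ times the gain of the optimum. This was shown by Nemirovski, Roos, and Terlaky [16], Megretski [15], and Charikar and Wirth [4]. Alon, Makarychev, Makarychev, and Naor [1] proved that the logarithm is needed.

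De Klerk, Oliveira, and Pasechnik [11] attached a semidefinite relaxation to every association scheme. It specializes to relaxations of the maximum bisection, maximum $p$-section, and travelling salesman problems. In this paper we ask which property of a scheme decides the quality of its relaxation.

An *association scheme* with $d$ classes on $n$ points is a set $\{A_0,\dots,A_d\}$ of nonzero symmetric 0–1 matrices of order $n$ such that $A_0=I$, the matrices sum to the all-ones matrix $J$, and their real span $\mathcal A$ is closed under multiplication. The algebra $\mathcal A$ has primitive idempotents $E_0=J/n,E_1,\dots,E_d$, and we write $E_j=\frac1n\sum_iq_{ij}A_i$. The *valency* $k_i$ is the row sum of $A_i$, and the *multiplicity* $m_j$ is the rank of $E_j$. All our schemes are symmetric and have $d\ge2$, so that $n\geq4$.

For a permutation $\pi$, put $B^\pi(u,v)=B(\pi u,\pi v)$. The convex hull of the scheme is
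$$\mathcal P=\operatorname{conv}\{(A_0^\pi,\dots,A_d^\pi):\pi\text{ a permutation}\}.$$
Its relaxation $\mathcal R$ in [11] consists of the tuples of symmetric nonnegative matrices with
$$X_0=I,\qquad \sum_iX_i=J,\qquad \sum_iq_{ij}X_i\succeq0\quad\text{for }j=1,\dots,d.$$
Let $\bar X$ be the barycenter of the permuted schemes. The *gap* of the scheme is the least $\gamma>0$ such that
$$\mathcal R-\bar X\subseteq\gamma(\mathcal P-\bar X).$$
Clearly $\gamma\ge1$. By separation, $\gamma$ is also the least number such that
$$\mathrm{SDP}-\mathrm{AVG}\le\gamma\,(\mathrm{OPT}-\mathrm{AVG})$$
for every objective $\sum_i\langle W_i,X_i\rangle$. Here SDP and OPT are the maxima over $\mathcal R$ and $\mathcal P$, and AVG is the value at $\bar X$.

We show that the gap can be read off from the valencies and multiplicities. Put the $2d+2$ numbers $k_0,\dots,k_d,m_0,\dots,m_d$ in one list and select the $d+1$ smallest, including $k_0=m_0=1$. Say these are $k_i$ for $i\in S$ and $m_j$ for $j\in L$. Write
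$$k=\sum_{i\in S}k_i,\qquad m=\sum_{j\in L}m_j,\qquad \kappa=k+m.$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Every scheme with $d\ge2$ satisfies*
$$c\sqrt{\kappa/\log n}\ \le\ \gamma\ \le\ C(k+m\log n).$$

The Paley schemes show that the lower bound is tight up to a factor $O(\log n)$. The upper bound is tight in a whole range, after a correction when $m=1$.

**Theorem 2.** *For every $0<\varepsilon<1/3$ there is $c_\varepsilon>0$ such that every scheme with $d\ge2$ and $\kappa\le n^{1/3-\varepsilon}$ satisfies*
$$c_\varepsilon\bigl(k+(m-1)\log n\bigr)\ \le\ \gamma\ \le\ C\bigl(k+(m-1)\log n\bigr).$$

As an example, consider the maximum bisection problem. The valencies of its scheme are $1,n/2-1,n/2$, and the multiplicities are $1,1,n-2$. So $k=1$ and $m=2$, and we recover the order $\log n$ of [1, 4]. For the maximum $p$-section problem with $p\le n^{1/3-\varepsilon}$, the order is $p\log n$.

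A scheme is *primitive* if $I$ and $J$ are the only matrices of equivalence relations in $\mathcal A$.

**Theorem 3.** *For schemes with $d\ge2$, the following holds.*

1. *The gap is bounded on a family of schemes if and only if $n-\max_ik_i$ is bounded on it.*
2. *Every primitive scheme has $\gamma\ge c\,n^{1/4}/\log n$.*

Earlier work on these relaxations concerns particular schemes or other questions. Gutekunst and Williamson [8] showed that the ratio OPT/SDP is unbounded for the minimization relaxations of the travelling salesman and cycle covering problems. De Klerk, Pasechnik, Sotirov, and Dobre [12] compared relaxations of the maximum $p$-section problem, and de Meijer and Sotirov [14] studied the effect of integrality constraints.

For the maximum quadratic assignment problem with nonnegative data, Makarychev, Manokaran, and Sviridenko [13] gave an $O(\sqrt n)$-approximation, which does not subtract the average. Barvinok and Stephen [2] studied values relative to the average. Håstad [9] bounded the gain for two-variable constraints over a fixed alphabet, with no bijection constraint. We know of no earlier estimate of the gap of a general scheme in terms of its parameters.

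The upper bound comes from combining two roundings. One pays for a class in proportion to its valency, and the other pays for an idempotent in proportion to its multiplicity. An uncertainty principle in the style of Donoho and Stark [5] shows that it suffices to pay for any $d+1$ of these $2d+2$ objects. The lower bounds come from three random perturbations of the barycenter.

## 2 Preliminaries and notation

We write $e$ for the all-ones vector, $1_u$ for a standard basis vector, and $\Pi=I-J/n$. The inner product of matrices is the trace inner product, with norm $\|\cdot\|_F$. We denote the operator norm by $\|T\|$, the largest absolute value of an entry by $\|T\|_{\max}$, and the largest Euclidean length of a column by $\|T\|_{\rm col}$. Logarithms are natural. For background on schemes see Godsil [7], and for the standard probabilistic estimates we use see Vershynin [19].

Let $\mathcal Z$ be the space of symmetric matrices of order $n$ with zero diagonal and zero row sums. Let $B^\circ$ be the orthogonal projection of $B$ onto $\mathcal Z$, and let $\bar B\in\operatorname{span}\{I,J\}$ be the average of the matrices $B^\pi$. If $B$ is symmetric with constant diagonal and constant row sums, then $B^\circ=B-\bar B$. In particular, for $i,j\ge1$,
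$$\bar A_i=\frac{k_i}{n-1}(J-I),\qquad \bar E_j=\frac{m_j}{n-1}\Pi .$$

We identify a point of $\mathcal R$ with the linear map $\Phi$ on $\mathcal A$ given by $\Phi(A_i)=X_i$, and we put $Y_j=\Phi(E_j)$. The $Y_j$ are positive semidefinite and sum to $I$, and $Y_0=J/n$. Hence $Y_je=0$ for $j\ge1$. Also, $X_i$ has zero diagonal for $i\ge1$. It follows that $\Phi(B)$ has the same diagonal and row sums as $B$, for every $B\in\mathcal A$.

For a symmetric matrix $Q$ of order $h\ge2$ with zero diagonal, put
$$\mu(Q)=\max\{x^{\mathsf T}Qx:x\in\{-1,1\}^h\}.$$
The result of [4, 15, 16] says that
$$\langle Q,K\rangle\le C\mu(Q)\log h\quad\text{if $K\succeq0$ has diagonal entries at most 1.}\tag{1}$$

We also need the inequality
$$\langle Q,D\rangle\le2\|D\|\,\mu(Q)\quad\text{if $D$ is symmetric with zero diagonal,}\tag{2}$$
which follows from Krivine's method. Indeed, let $\|D\|=1$ and $\theta=\frac12\arcsin1$. Entrywise powers of $D$ have norm at most 1, so the entrywise sine of $\theta D$ has norm at most $\sinh\theta<1$. Thus $I+\sin(\theta D)$ is the covariance matrix of a Gaussian vector. The signs $x_p$ of this vector satisfy $\mathbb E\,x_px_q=D_{pq}/2$ for $p\ne q$, which gives (2).

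Finally, we use the following consequence of Theorem 1.1 of Tropp [18], which builds on Rudelson and Vershynin [17]. Let $T$ be symmetric of order $N$. Let $\Omega$ contain each index independently with probability $\delta$, and let $T[\Omega]$ be the corresponding principal submatrix. For $\rho\ge\max\{2,2\log N\}$,
$$\bigl(\mathbb E\|T[\Omega]\|^\rho\bigr)^{1/\rho}\le C\bigl(\delta\|T\|+\sqrt{\delta\rho}\,\|T\|_{\rm col}+\rho\|T\|_{\max}\bigr).\tag{3}$$

## 3 Valencies and multiplicities of association schemes

The algebra $\mathcal A$ has the two orthonormal bases
$$F_i=A_i/\sqrt{nk_i}\qquad\text{and}\qquad G_j=E_j/\sqrt{m_j}.$$
The matrix with entries $U_{ij}=\langle F_i,G_j\rangle$ is orthogonal. The eigenvalues of $A_i$ are at most $k_i$ in absolute value, so
$$U_{ij}^2\le k_im_j/n.\tag{4}$$
Consequently $\tau=\sum_{i\in S,\,j\in L}U_{ij}^2$ is at most $km/n$. Put
$$\sigma_i=1-\sum_{j\in L}U_{ij}^2\quad(i\notin S),\qquad \tau_j=1-\sum_{i\in S}U_{ij}^2\quad(j\notin L).$$
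These numbers lie in $[0,1]$. Since $|S|+|L|=d+1$, orthogonality gives
$$\sum_{i\notin S}\sigma_i=(d+1-|S|)-(|L|-\tau)=\tau,\qquad\text{and likewise}\qquad\sum_{j\notin L}\tau_j=\tau.\tag{5}$$

### 3.1 A decomposition of the identity

For $B\in\mathcal A$, let $[B]$ be the operator $B'\mapsto\langle B,B'\rangle B$ on $\mathcal A$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of operators on $\mathcal A$.

**Lemma 4.** *There are $\alpha_i,\beta_j\ge0$ with $\sum_i\alpha_ik_i\le2k$ and $\sum_j\beta_jm_j\le2m$ such that*
$$\Psi=\mathrm{Id}-\sum_i\alpha_i[F_i]-\sum_j\beta_j[G_j]\tag{6}$$
*satisfies $\|\Psi\|_{HS}\le3\sqrt{2km/n}$ and, for all indices,*
$$|\langle G_j,\Psi G_{j'}\rangle|\le\frac{2k}n\sqrt{m_jm_{j'}},\qquad|\langle F_i,\Psi F_{i'}\rangle|\le\frac{2m}n\sqrt{k_ik_{i'}}.$$

*Proof.* Put $\alpha_i=1$ for $i\in S$. For $i\notin S$, put $\alpha_i=\sigma_i$ if $k_i\le n/m$, and $\alpha_i=0$ otherwise. Similarly, put $\beta_j=1$ for $j\in L$. For $j\notin L$, put $\beta_j=\tau_j$ if $m_j\le n/k$, and $\beta_j=0$ otherwise. By (5),
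$$\sum_{i\notin S}\alpha_ik_i\le\tau n/m\le k,\qquad\sum_{j\notin L}\beta_jm_j\le\tau n/k\le m.$$

Let $\Psi_0=\mathrm{Id}-\sum_{i\in S}[F_i]-\sum_{j\in L}[G_j]$. Both sums are orthogonal projections, so
$$\|\Psi_0\|_{HS}^2=d+1-|S|-|L|+2\tau=2\tau.$$
We obtain $\Psi$ from $\Psi_0$ by subtracting part of the diagonal of $\Psi_0$ in the basis $(F_i)$, and part of its diagonal in the basis $(G_j)$. Hence $\|\Psi\|_{HS}\le3\|\Psi_0\|_{HS}$.

If $j\ne j'$ or $j\in L$, then $\langle G_j,\Psi G_{j'}\rangle=-\sum_i\alpha_iU_{ij}U_{ij'}$, and (4) gives the required bound. If $j\notin L$, then
$$\langle G_j,\Psi G_j\rangle=(\tau_j-\beta_j)-\sum_{i\notin S}\alpha_iU_{ij}^2.$$
Both $\tau_j-\beta_j$ and the sum lie in $[0,km_j/n]$. The bound for the basis $(F_i)$ follows by exchanging the roles of the two bases. $\square$

### 3.2 Equivalence relations

When $\kappa$ is small, the sets $S$ and $L$ have a combinatorial meaning.

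**Lemma 5.** *If $k(k+1)m<n$, then $\mathcal A$ contains the matrix of an equivalence relation with blocks of size $k$. If $m(m+1)k<n$, then $\mathcal A$ contains the matrix of an equivalence relation with $m$ blocks of equal size.*

*Proof.* For $i\notin S$, (4) and (5) give $k_im/n\ge1-\sigma_i\ge1-km/n$. So $k_i\ge n/m-k$, which exceeds $k^2$ under the first hypothesis. Let $A=\sum_{i\in S}A_i$. The matrix $A^2\in\mathcal A$ has at most $k^2$ nonzero entries in a row, so it involves no class outside $S$. Thus the relation $A$ is transitive.

Under the second hypothesis we get in the same way $m_j\ge n/k-m>m^2$ for $j\notin L$. Let $E=\sum_{j\in L}E_j$. Its entrywise square lies in $\mathcal A$ and has rank at most $m^2$, so it involves no idempotent outside $L$. The column space of this square is spanned by the entrywise products of vectors in the column space of $E$.

The column space of $E$ is therefore closed under entrywise products, and it contains $e$. So it consists of the vectors that are constant on the blocks of a partition into $m$ blocks. The blocks have equal size because $E$ has constant diagonal, and $(n/m)E$ is the required matrix. $\square$

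### 3.3 Matrices with small entries and small eigenvalues

The parameter $\kappa$ enters the general lower bound through the next lemma.

**Lemma 6.** *There is $Z\in\mathcal A\cap\mathcal Z$ with $\|Z\|_{\max}\le n^{-1/2}$, $\|Z\|\le1$, and $\|Z\|_F^2\ge\kappa/6$.*

*Proof.* The space $\mathcal A\cap\mathcal Z$ is the orthogonal complement of $F_0$ and $G_0$ in $\mathcal A$, and it has dimension $d-1$. In it, the first two conditions define the polytope
$$|\langle Z,F_i\rangle|\le\sqrt{k_i},\qquad|\langle Z,G_j\rangle|\le\sqrt{m_j}\qquad(i,j=1,\dots,d).$$
At a vertex $Z$, at least $d-1$ of these $2d$ conditions hold with equality. Therefore
$$2\|Z\|_F^2=\sum_i\langle Z,F_i\rangle^2+\sum_j\langle Z,G_j\rangle^2\ge\kappa-2\ge\kappa/3.\qquad\square$$

## 4 Rounding the relaxation of an association scheme

Fix symmetric weight matrices $W_i$ and a point $\Phi$ of $\mathcal R$. The matrix
$$w=\sum_iW_i^\circ\otimes A_i^\circ\in\mathcal Z\otimes\mathcal Z$$
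has rows and columns indexed by pairs $(u,a)$. With $z_\pi=\sum_u1_u\otimes1_{\pi u}$, the gain of a permutation is
$$f(\pi)=\sum_i\langle W_i,A_i^\pi-\bar A_i\rangle=z_\pi^{\mathsf T}wz_\pi .$$
The function $f$ has mean zero. Let $\omega=\max_\pi f(\pi)\ge0$.

In this section a *tensor* is a linear combination of products $B\otimes B'$ of symmetric matrices of order $n$. Its *value* is $\nu(T)=n^{-2}\langle w,T\rangle$. We bound the values of three kinds of tensors in terms of $\omega$, and then split the gain of $\Phi$ into values of these kinds.

### 4.1 Rounding with matchings

**Lemma 7.** *If $X$ and $X'$ are symmetric doubly stochastic matrices with zero diagonal, then $\nu(nX\otimes X')\le15\omega$.*

*Proof.* Let $M$ and $M'$ be adjacency matrices of maximum matchings of the complete graph $K_n$. The matrices in $\mathcal Z$ that are invariant under the automorphisms of $M$ form a space of dimension one, spanned by $M^\circ\neq0$. Indeed, such a matrix vanishes on the row of the uncovered vertex, if there is one. Elsewhere it has one value on the matching and one off it, and the row sums relate these two values.

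Choose $\pi$ uniformly among the permutations with $(M')^\pi=M$. For $B\in\mathcal Z$, the matrix $\mathbb E B^\pi$ is invariant and has inner product $\langle B,M'\rangle$ with $M$. So it equals $\langle B,M'\rangle M^\circ/\|M^\circ\|_F^2$. It follows that
$$\langle w,M\otimes M'\rangle=\|M^\circ\|_F^2\;\mathbb Ef(\pi)\le n\omega.\tag{7}$$

Put $\theta=2\lfloor n/2\rfloor/n\ge4/5$, and consider the edge weights
$$\theta\Bigl(\frac13X+\frac{2}{3(n-1)}(J-I)\Bigr).\tag{8}$$
By Edmonds' theorem [6], nonnegative edge weights are a convex combination of matchings if all degrees are at most 1 and each set of odd size $s$ spans weight at most $(s-1)/2$. The degrees in (8) equal $\theta$, which also settles the cases $s=n-1$ and $s=n$. For $3\le s\le n-2$, the weight spanned is at most
$$\frac s2-\frac{s(n-s)}{3(n-1)}\le\frac{s-1}2.$$
The total weight is $\lfloor n/2\rfloor$, so (8) is a convex combination of maximum matchings. The same holds with $X'$ in place of $X$. Since $(J-I)^\circ=0$, averaging (7) gives $(\theta/3)^2\langle w,X\otimes X'\rangle\le n\omega$. $\square$

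### 4.2 Rounding with switches

Random disjoint transpositions were used by Bollobás and Scott [3] to study overlaps of graphs. Here they reduce our problem to a quadratic form on a cube.

Let $h=\lfloor n/2\rfloor$. Take two independent uniformly random orderings $u_1,u_1',u_2,u_2',\dots$ and $a_1,a_1',a_2,a_2',\dots$ of $\{1,\dots,n\}$. For $x\in\{-1,1\}^h$, let $\pi_x$ map $(u_p,u_p')$ to $(a_p,a_p')$ if $x_p=1$, and to $(a_p',a_p)$ otherwise. If $n$ is odd, it maps the last element to the last element. Then
$$z_{\pi_x}=z_0+\frac12\sum_px_p\Delta_p,\qquad\Delta_p=(1_{u_p}-1_{u_p'})\otimes(1_{a_p}-1_{a_p'}),$$
where $z_0$ does not depend on $x$. For a tensor $T$, let $\widehat T$ be the matrix of order $h$ with zero diagonal and off-diagonal entries $\Delta_p^{\mathsf T}T\Delta_q$.

**Lemma 8.** *We have $\mathbb E\mu(\widehat w)\le4\omega$. Moreover, there is $c_n\ge4$ such that $\mathbb E\langle\widehat w,\widehat T\rangle=c_n\nu(T)$ for every tensor $T$.*

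*Proof.* Given the orderings, let $f_0$ be the average of $f(\pi_x)$ over $x$. Then $\mathbb Ef_0=0$, and for every $x$,
$$f_0+\tfrac14x^{\mathsf T}\widehat wx=\tfrac12\bigl(f(\pi_x)+f(\pi_{-x})\bigr)\le\omega.$$
This proves the first claim.

Let $u,u',v,v'$ be random distinct indices, and put $y=1_u-1_{u'}$ and $y'=1_v-1_{v'}$. For $W\in\mathcal Z$, the zero row sums give
$$\mathbb E[y^{\mathsf T}Wy'\mid u,v]=\Bigl(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Bigr)W_{uv}=\frac{n-1}{n-3}W_{uv}.$$
So, for symmetric $B$,
$$\mathbb E[(y^{\mathsf T}Wy')(y^{\mathsf T}By')]=4\,\mathbb E[B_{uv}\,y^{\mathsf T}Wy']=\frac{4\langle W,B\rangle}{n(n-3)}.$$
Applying this to both factors of the tensors gives the second claim, with $c_n=16h(h-1)/(n-3)^2\ge4$. $\square$

**Lemma 9.** *If a tensor $K\succeq0$ has diagonal entries at most 1, then $\nu(K)\le C\omega\log n$.*

*Proof.* The matrix with entries $\Delta_p^{\mathsf T}K\Delta_q$ is positive semidefinite, with diagonal entries at most 16. Apply (1) with $Q=\widehat w$, and then Lemma 8. $\square$

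**Lemma 10.** *Every tensor $T$ satisfies $\nu(T)\le C\Lambda\omega$, where*
$$\Lambda=\frac{\|T\|}n+\sqrt{\frac{\log n}n}\,\|T\|_{\rm col}+\|T\|_{\max}\log n.$$

*Proof.* Put $\rho=5\log n$. We first show that
$$\bigl(\mathbb E\|\widehat T\|^\rho\bigr)^{1/\rho}\le C_1\Lambda\tag{9}$$
for an absolute constant $C_1$.

For $P\subseteq\{1,\dots,h\}$, let $\widehat T_P$ keep the entries of $\widehat T$ with row in $P$ and column outside $P$. Then $\widehat T$ is four times the average of the $\widehat T_P$. For fixed $P$, expanding the vectors $\Delta_p$ writes $\widehat T_P$ as a signed sum of 16 matrices. Each of them uses one index $(u,a)$ from the support of each $\Delta_p$. These $h$ indices form a uniformly random matching $\Gamma$ of size $h$ in $K_{n,n}$, and the matrix has norm at most $\|T[\Gamma]\|$. So the left side of (9) is at most $64(\mathbb E\|T[\Gamma]\|^\rho)^{1/\rho}$.

Let $\Omega$ contain each edge of $K_{n,n}$ independently with probability $\min\{1,8/n\}$. If $\Omega$ has no matching of size $h$, then it has no edge between some two sets of size at least $n/2$ on opposite sides. This has probability at most $4^n\exp(-2n)\le1/2$. Otherwise choose one of its matchings of size $h$ uniformly; by symmetry, this matching is distributed as $\Gamma$. Hence $\mathbb E\|T[\Gamma]\|^\rho\le2\,\mathbb E\|T[\Omega]\|^\rho$, and (9) follows from (3).

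Next we bound the entries of $w$. We always have $\|\widehat w\|\le8n\|w\|_{\max}$. So Lemma 8 and (2) give
$$4n^{-2}\|w\|_{\max}^2\le c_n\nu(w)=\mathbb E\langle\widehat w,\widehat w\rangle\le64n\|w\|_{\max}\,\omega,$$
that is, $\|w\|_{\max}\le16n^3\omega$. Therefore $|\langle\widehat w,\widehat T\rangle|\le1024n^5\|T\|_{\max}\,\omega$ for all orderings.

By (9), the event $\|\widehat T\|>3C_1\Lambda$ has probability at most $n^{-5}$. Outside this event we use (2). Lemma 8 then gives
$$c_n\nu(T)=\mathbb E\langle\widehat w,\widehat T\rangle\le24C_1\Lambda\omega+1024\|T\|_{\max}\,\omega.\qquad\square$$

### 4.3 Upper bounds for the gap

For an operator $\Psi$ on $\mathcal A$ and an orthonormal basis $(B_t)$ of $\mathcal A$, put
$$T(\Psi)=n^2\sum_t\Phi(\Psi B_t)\otimes B_t.$$
This tensor does not depend on the basis, and it is linear in $\Psi$. Moreover,
$$\nu(T(\mathrm{Id}))=\sum_i\langle W_i^\circ,\Phi(A_i^\circ)\rangle=\sum_i\langle W_i,X_i-\bar A_i\rangle$$
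is the gain of $\Phi$. To bound $\gamma$, we must bound this number by a multiple of $\omega$.

**Theorem 11.** *Let $\alpha_i,\beta_j\ge0$ be arbitrary, and let $\Psi$ be given by (6). Suppose that, for all indices,*
$$|\langle G_j,\Psi G_{j'}\rangle|\le\frac an\sqrt{m_jm_{j'}},\qquad|\langle F_i,\Psi F_{i'}\rangle|\le\frac bn\sqrt{k_ik_{i'}}.$$
*Then*
$$\gamma\le C\Bigl(a+\sum_i\alpha_ik_i+\Bigl(b+\sum_j\beta_jm_j\Bigr)\log n+\|\Psi\|_{HS}\sqrt{n\log n}\Bigr).$$

*Proof.* We have
$$T(\mathrm{Id})=\sum_i\alpha_iT([F_i])+\sum_j\beta_jT([G_j])+T(\Psi).$$
The tensor $T([F_i])=nX_i\otimes A_i/k_i$ has value zero for $i=0$. For $i\ge1$ it has value at most $15k_i\omega$, by Lemma 7. The tensor $T([G_j])=n^2Y_j\otimes E_j/m_j$ is positive semidefinite with diagonal entries $m_j$. By Lemma 9, its value is at most $Cm_j\omega\log n$.

It remains to estimate the three norms of $T(\Psi)$ in Lemma 10. Our two bases give
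$$T(\Psi)=n^2\sum_{j,j'}\frac{\langle G_j,\Psi G_{j'}\rangle}{\sqrt{m_jm_{j'}}}\,Y_j\otimes E_{j'}=n\sum_{i,i'}\frac{\langle F_i,\Psi F_{i'}\rangle}{\sqrt{k_ik_{i'}}}\,X_i\otimes A_{i'}.$$
The matrices $Y_j\otimes E_{j'}$ are positive semidefinite and sum to the identity, so $\|T(\Psi)\|\le na$. The matrices $X_i\otimes A_{i'}$ are nonnegative and sum to the all-ones matrix, so $\|T(\Psi)\|_{\max}\le b$.

For $B=\sum_ib_iA_i$, convexity gives $\Phi(B)_{uv}^2\le\sum_ib_i^2X_i(u,v)$. So each column of $\Phi(B)$ has squared length at most $\sum_ib_i^2k_i=\|B\|_F^2/n$. Matrices in $\mathcal A$ have constant diagonal, so for a fixed index $v$ the vectors $B_t1_v$ are orthogonal, with squared length $1/n$. Together these facts give
$$\|T(\Psi)\|_{\rm col}^2\le n^2\sum_t\|\Psi B_t\|_F^2=n^2\|\Psi\|_{HS}^2.$$
Lemma 10 now completes the proof. $\square$

The upper bound in Theorem 1 follows from Lemma 4 and Theorem 11, since $2\sqrt{km\log n}\le k+m\log n$. There is also a bound with no logarithm.

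**Lemma 12.** *We have $\gamma\le30(n-1-\max_ik_i)$.*

*Proof.* Say $k_d$ is the largest valency, with $d\neq0$, and put $s=n-1-k_d$. We have $T(\mathrm{Id})=\sum_inX_i\otimes A_i/k_i$, so Lemma 7 gives $\gamma\le15(n-1)$. This suffices if $s>k_d$.

Otherwise, let $X'=\sum_{i=1}^{d-1}X_i$ and $A'=\sum_{i=1}^{d-1}A_i$; both have row sums $s$. Since $X_d^\circ=-(X')^\circ$ and $A_d^\circ=-(A')^\circ$, the term with $i=d$ has value
$$\nu(nX'\otimes A')/k_d\le15s^2\omega/k_d\le15s\omega.$$
The other terms contribute at most $15s\omega$. $\square$

## 5 Lower bounds for the gap

All our points of the relaxation come from the following construction.

**Lemma 13.** *Let $Z\in\mathcal A\cap\mathcal Z$ and $H\in\mathcal Z$. Suppose that the product of any entry of $Z$ and any entry of $H$ is at least $-1/n$. Suppose also that the product of any eigenvalue of $Z$ and any eigenvalue of $H$ is at least $-1$. Then there is a random permutation $\pi$ with*
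$$\mathbb E\,Z^\pi=\frac{\|Z\|_F^2}{\gamma n}\,H.$$

*Proof.* Put $\Phi(B)=\bar B+\langle B,Z\rangle H/n$. This map fixes $I$ and $J$. Write $Z=\sum_iz_iA_i=\sum_j\theta_jE_j$. For $i,j\ge1$,
$$\Phi(A_i)=k_i\Bigl(\frac{J-I}{n-1}+z_iH\Bigr)\ge0,\qquad\Phi(E_j)=m_j\Bigl(\frac\Pi{n-1}+\frac{\theta_j}nH\Bigr)\succeq0.$$
So $\Phi$ is a point of $\mathcal R$. By the definition of $\gamma$, some random permutation satisfies $\mathbb EB^\pi=\bar B+(\Phi(B)-\bar B)/\gamma$ for all $B\in\mathcal A$. Take $B=Z$. $\square$

### 5.1 Random signs

*Proof of the lower bound in Theorem 1.* Take $Z$ from Lemma 6. Let $R_0$ be symmetric of order $h=\lfloor n/2\rfloor$, with zero diagonal and independent random signs above it. Put
$$R=R_0\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
adding a zero row and column if $n$ is odd. Then $R\in\mathcal Z$. With probability at least $3/4$ we have $\|R\|\le C_2\sqrt n$, for an absolute constant $C_2\ge1$.

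For fixed $\pi$, the number $\langle R,Z^\pi\rangle$ is a sum of independent signs whose squared coefficients sum to at most $8\|Z\|_F^2$. By Hoeffding's inequality, it exceeds $4\|Z\|_F\sqrt{n\log n}$ with probability at most $n^{-n}$. So we may fix $R$ such that the norm bound holds and no permutation exceeds this value.

Lemma 13 applies to $H=R/(C_2\sqrt n)$ and gives
$$\frac{\|Z\|_F^2}{\gamma n}\cdot\frac{4h(h-1)}{C_2\sqrt n}=\mathbb E\langle R,Z^\pi\rangle\le4\|Z\|_F\sqrt{n\log n}.$$
Hence $\gamma\ge c\|Z\|_F/\sqrt{\log n}$, and $\|Z\|_F^2\ge\kappa/6$. $\square$

### 5.2 Classes of small valency

**Theorem 14.** *Suppose a sum $A$ of distinct matrices among $A_1,\dots,A_d$ has row sums $s$, where $1\le s\le\sqrt n/\log n$. For $n$ sufficiently large,*
$$\gamma\ge c\min\{s,\sqrt{n/s}\}/\log n.$$
*If moreover $s\le n^{1/3-\varepsilon}$ and $n$ is sufficiently large in terms of $\varepsilon>0$, then $\gamma\ge\varepsilon s/32$.*

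*Proof.* The matrix $Z=A^\circ$ has entries in $[-2s/n,1]$. It satisfies $\|Z\|\le2s$ and $ns/2\le\|Z\|_F^2\le ns$.

Let $W$ be the adjacency matrix of a random graph with edge probability $q=D/n$, where $D=C_3s^2\log n$. Put $R=W-q(J-I)$, and let $r_u$ be its row sums. By the scalar and matrix Bernstein inequalities, with probability $1-o(1)$ all $|r_u|$ and $\|R\|$ are at most $C\sqrt{D\log n}$. Choose the absolute constant $C_3\geq1$ so that this bound is at most $r=D/(100s)$. For large $n$ we have $q\le1/4$.

For $u\ne v$,
$$W^\circ_{uv}=R^\circ_{uv}=R_{uv}-\frac{r_u+r_v}{n-2}+\frac{\sum_tr_t}{(n-1)(n-2)}.$$
Thus $\|W^\circ-R\|_{\max}\le4r/n\le q$. It follows that $W_{uv}-2q\le W^\circ_{uv}\le W_{uv}$ and $\|W^\circ\|\le5r$.

The matrix $H=W^\circ/(2D)$ therefore has entries in $[-1/n,1/(2D)]$ and norm at most $1/(40s)$, so Lemma 13 applies. Also $W$ has at least $nD/2$ nonzero entries, whence $\langle W,H\rangle\ge n/8$. With probability $1-o(1)$, then,
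$$\max_\pi\langle W,Z^\pi\rangle\ge\frac{sn}{16\gamma}.\tag{10}$$

For fixed $\pi$, the number $\langle W,Z^\pi\rangle=\langle R,Z^\pi\rangle$ is a sum of independent centered variables bounded by 2. Its variance is at most $2Ds$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ the left side of (10) is at most $C(\sqrt{s^3n}+n)\log n$. This proves the first claim.

For the second claim, notice that $\langle W,Z^\pi\rangle\le\langle W,A^\pi\rangle$. The latter is twice a binomial variable with mean $Ds/2\le n^{1-2\varepsilon}$. Since $\varepsilon\le1/3$, Chernoff's bound shows that this variable is at least $n/\varepsilon$ with probability at most $n^{-2n}$. So with probability $1-o(1)$ the left side of (10) is at most $2n/\varepsilon$. $\square$

### 5.3 Equivalence relations with few blocks

The logarithm in the next theorem comes from Gaussian tails, as in the gap examples of Khot and O'Donnell [10]. Here we must also keep the solution nonnegative and gain a factor equal to the number of blocks.

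**Theorem 15.** *Suppose $\mathcal A$ contains the matrix $B$ of an equivalence relation with $p$ blocks, where $2\le p\le n^{1/3-\varepsilon}$. If $n$ is sufficiently large in terms of $\varepsilon>0$, then $\gamma\ge c\,\varepsilon p\log n$.*

*Proof.* Put
$$r=\lceil p^2\log^2n\rceil,\quad N=\lceil rn^\varepsilon\rceil,\quad b=\lfloor n/N\rfloor,\quad t=\sqrt{\tfrac\varepsilon2\log n},\quad\eta=n^{-\varepsilon/2}.$$
For large $n$ we have $b\ge pn^\varepsilon$.

We first choose a configuration of vectors. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^r$, with average $\bar g$. Let $Q$ be the Gram matrix of the vectors $(g_x-\bar g)/(4\sqrt r)$, so that $Qe=0$. With probability $1-o(1)$ we have $|\bar g|\le1$ and the following properties.

1. $1/32\le Q_{xx}\le1/8$ for all $x$, and $|Q_{xy}|\le1/(2p)$ for $x\ne y$.
2. $\sum_x\langle g_x-\bar g,\xi\rangle^2\le4N|\xi|^2$ for all $\xi\in\mathbb R^r$.
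3. For every $\xi\in\mathbb R^r$, at least $\eta N$ indices $x$ satisfy $\langle g_x-\bar g,\xi\rangle\le-t|\xi|$.

The first property follows from concentration, which gives $|g_x|^2=(1+o(1))r$ and $|\langle g_x,g_y\rangle|\le C\sqrt{r\log n}$ for all $x\ne y$. The second is the usual bound on the largest singular value of a Gaussian matrix.

For the third, recall that halfspaces have Vapnik–Chervonenkis dimension $r+1$. The largest difference between the empirical and Gaussian measures of a halfspace therefore has expectation $O(\sqrt{r/N})$; see [19, Section 8.3]. So it is at most $n^{-\varepsilon/3}$ with probability $1-o(1)$. For $\xi\ne0$, the halfspace $\langle g,\xi\rangle\le-(t+1)|\xi|$ has Gaussian measure $n^{-\varepsilon/4-o(1)}$, and the property follows. Fix vectors with all three properties.

Now we construct a point of the relaxation. Choose $N$ disjoint *cells* of size $b$ in $\{1,\dots,n\}$. Put $K_{uv}=Q_{xy}$ if $u$ lies in cell $x$ and $v$ in cell $y$, and $K_{uv}=0$ if $u$ or $v$ lies in no cell. Then $K\succeq0$ and $Ke=0$. Summing absolute values along rows gives $\|K\|\le b/8+n/(2p)\le5n/(8p)$. Put
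$$\delta_u=\frac n{n-2}\Bigl(K_{uu}-\frac{\operatorname{trace}K}{n(n-1)}\Bigr),\qquad H=K-\Pi\operatorname{Diag}(\delta)\Pi .$$
Then $|\delta_u|\le1/4$ and $H\in\mathcal Z$. Off the diagonal, $H$ and $K$ differ by at most $1/n$. So $H$ has entries in $[-1/p,1]$ and eigenvalues in $[-1,n/p]$.

The blocks of $B$ have equal size, so $E=(pB-J)/n$ is a projection of rank $p-1$. The matrix $Z=E-\frac{p-1}{n-1}\Pi$ lies in $\mathcal A\cap\mathcal Z$. It has entries in $[-1/n,p/n]$ and eigenvalues in $[-p/n,1]$, and $p/4\le\|Z\|_F^2\le p-1$. Lemma 13 gives a random permutation with
$$n\,\mathbb E\,E^\pi=\lambda K+K',\qquad\lambda=\frac{\|Z\|_F^2}\gamma\geq\frac{p}{4\gamma},$$
where $K'=\frac{n(p-1)}{n-1}\Pi-\lambda\,\Pi\operatorname{Diag}(\delta)\Pi$. Since $\lambda\le p-1$, we have $0\preceq K'\preceq2pI$.

Finally we show that $\lambda$ must be small. Let $\chi$ be the indicator vector of a uniformly random block of $B^\pi$, and put $\psi=p\chi-e$. Given $\pi$, the expectation of $\psi\psi^{\mathsf T}$ is $nE^\pi$. Let $y\in\mathbb R^N$ list the averages of $\psi$ over the cells. Then $y_x\ge-1$ for all $x$, and
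$$\mathbb E\,yy^{\mathsf T}=\lambda Q+Q',\qquad0\preceq Q'\preceq(2p/b)I.$$
Write $y=y'+z$, where $y'$ is the orthogonal projection of $y$ onto the column space of $Q$. Then $y'_x=\langle g_x-\bar g,\xi\rangle$ for some $\xi$, and
$$\mathbb E|y'|^2\ge\lambda N/32,\qquad\mathbb E|z|^2\le2pN/b.$$

If $t|\xi|\ge2$, then property 3 and the inequalities $y_x\ge-1$ give $z_x\ge t|\xi|/2$ for at least $\eta N$ indices. So in all cases $t^2|\xi|^2\le4+4|z|^2/(\eta N)$. Hence
$$t^2\,\mathbb E|\xi|^2\le4+\frac{8p}{\eta b}\le5.$$
Property 2 now gives $\lambda/32\le20/t^2$, so $\gamma\ge pt^2/2560$. $\square$

## 6 The gaps of some classes of association schemes

### 6.1 Schemes with small $\kappa$

*Proof of Theorem 2.* If $m\ge2$, the upper bound follows from Theorem 1. If $m=1$, then $S$ omits only one class, so $n-\max_ik_i\le k$ and Lemma 12 applies.

For the lower bound we may assume that $n$ is large in terms of $\varepsilon$, since $\gamma\ge1$. If $k\ge2$, Theorem 14 with $s=k-1$ gives $\gamma\ge\varepsilon k/64$; this inequality is trivial if $k=1$. If $m\ge2$, then $m(m+1)k\le\kappa^3<n$. So Lemma 5 and Theorem 15 give $\gamma\ge c\,\varepsilon m\log n$. Averaging the two bounds completes the proof. $\square$

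### 6.2 Bounded gaps and primitive schemes

*Proof of Theorem 3.* If $n-\max_ik_i$ is bounded, then so is the gap, by Lemma 12. Conversely, suppose the gap is bounded. By Theorem 1 we have $\kappa=O(\log n)$, so Theorem 2 applies with $\varepsilon=1/12$ when $n$ is large. For large $n$, it forces $m=1$ and bounds $k$. Then $n-\max_ik_i\le k$ is bounded.

Now let the scheme be primitive; we may assume that $n$ is large. If $\kappa\ge\sqrt n/\log n$, the claim follows from Theorem 1. Suppose that $\kappa<\sqrt n/\log n$. If $k=1$, then $m\ge2$ and $m(m+1)k<n$, so Lemma 5 contradicts primitivity. Thus $k\ge2$, and Lemma 5 forces $k(k+1)m\ge n$. This gives $k\ge n^{1/4}$, and Theorem 14 with $s=k-1$ proves the claim. $\square$

### 6.3 The maximum $p$-section problem

For a scheme with two classes, $X_1$ determines $X_2$. Adding a constant to all edge weights does not change any gain. So $\gamma$ is the worst ratio of gains for the problem of finding a maximum-weight copy of the strongly regular graph $A_1$, even when the weights are nonnegative.

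The complete $p$-partite graph with parts of size $s=n/p$, where $p,s\ge2$, has valencies $1,s-1,n-s$ and multiplicities $1,p-1,n-p$. By Theorem 2, for fixed $\varepsilon>0$ the gap of the maximum $p$-section relaxation is
$$\Theta(p\log n)\ \text{ if }p\le n^{1/3-\varepsilon},\qquad\qquad\Theta(n/p)\ \text{ if }p\ge n^{2/3+\varepsilon}.$$

### 6.4 Paley and Hamming schemes

The Paley scheme has $k_1=k_2=m_1=m_2=(n-1)/2$, so $\kappa=(n+3)/2$. In Theorem 11, take $\alpha_0=\beta_0=1$ and all other coefficients zero. By (4) we may take $a=b=4$, and $\|\Psi\|_{HS}\le4$. Together with Theorem 1 this gives
$$c\sqrt{n/\log n}\le\gamma\le C\sqrt{n\log n}.$$
So the square root in Theorem 1 cannot be replaced by a larger power.

For $q\ge3$, the Hamming scheme $H(3,q)$ is primitive, with $n=q^3$ and $k=m=3q-2$. Theorems 1 and 14 give
$$c\,n^{1/3}/\log n\le\gamma\le Cn^{1/3}\log n.$$
So the exponent $1/4$ in Theorem 3 cannot be raised above $1/3$.

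## 7 Conclusion

For symmetric schemes, the gap and $\kappa$ bound each other polynomially, up to logarithmic factors. For $\kappa\le n^{1/3-\varepsilon}$ we have found the order of the gap. We have not determined it for all larger $\kappa$, and the Paley schemes show that the formula of Theorem 2 cannot hold throughout. The maximum $p$-section problem with $p=\sqrt n$ is a natural next case.

Our lower bounds allow weights on all classes of a scheme. They therefore say nothing about an objective confined to one prescribed class of a scheme with many classes, as in the travelling salesman problem. It would be interesting to find the corresponding parameter for such objectives, and for coherent configurations.
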